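# Robust Classification with Bayesian Nets: a Short Proof of the Linear-Time Dominance Test for Polyforest S-networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the *conservative updating rule*, one class dominates another when it is more probable for every completion of the missing attributes. For Bayesian networks with positive probabilities, Antonucci and Zaffalon showed that testing dominance is coNP-complete in general, and that it takes linear time when an associated graph, the *s-network*, is a polyforest. We give short, self-contained proofs of both results. For the linear bound we delete the leaves of the s-network in any order. Each deletion preserves the quantity to be computed, and its cost is at most proportional to the number of table entries it destroys. The bound assumes explicit tables and unit-cost arithmetic, and needs no limit on the number of parents, children or values of a variable. For hardness we build a network whose posterior odds are two raised to the number of violated clauses of a formula.

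*Key words:* Bayesian networks, missing data, conservative updating rule, credal classification, variable elimination.

## 1 Introduction

A classifier based on a *Bayesian network* [1] must often work with some attributes missing. If next to nothing is known about why they are missing, the *conservative updating rule* (CUR) of de Cooman and Zaffalon [2] requires that all their possible values be considered. A class is then discarded only when a single competitor beats it on every completion of the observation. There can be exponentially many completions, so the cost of this test is a real concern.

De Cooman and Zaffalon gave a linear-time test for the case where the class variable and its Markov blanket form a singly connected graph. Antonucci and Zaffalon [3] proved that the general test is coNP-complete. They also enlarged the tractable class, by turning the test into the minimization of a product of tables on an *s-network*. Their main algorithmic result is that variable elimination finds this minimum in linear time whenever the s-network is a polyforest. Its proof sorts the nodes by distance from a fixed node and studies their "lonely" and "conjugate" nodes. It takes eight theorems and five lemmas [3, Theorems 4 and 6–12, Lemmas 13–17]. For later work on a more general updating rule, see [4].

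We prove the same result from one lemma, for all polyforest s-networks with explicit tables and under unit-cost arithmetic. Our elimination procedure differs from that of [3]. It treats all nodes alike, and needs no root, no distances and no decomposition into components. We also shorten the hardness proof.

The ingredients are classical. Eliminating one variable at a time is nonserial dynamic programming [5], or bucket elimination [6]. On trees it corresponds to Pearl's propagation [1] and to message passing on factor graphs [7]. That polytree inference is linear in the size of the tables, and that one should maintain functions of single nodes, is well known; see for instance [8]. What we contribute is an arrangement of these ideas in which one local observation gives both correctness and the running time. The graph in our hardness proof is that of [3], which follows Cooper [9]; only the probabilities are different.

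Section 2 fixes the notation and Section 3 proves hardness. Section 4 recalls s-networks, and Section 5 presents the algorithm and the main theorem. Section 6 compares the argument with earlier ones, and Section 7 concludes. The proofs for Sections 4 and 5 are in Appendix A. The only external result we use is the NP-completeness of 3SAT [10].

## 2 Setup

### 2.1 Bayesian Networks

We consider a *class variable* $C$ and some *attribute variables*, each with finitely many values. They are the nodes of a directed acyclic graph. We write $v$ for a value of the node $V$, and $\pi_V$ for a joint value of its parents. In a Bayesian network each node has a table $p(v|\pi_V)$ of conditional probabilities, and a joint value $x$ of all the nodes has probability

$$p(x)=\prod_V p(v|\pi_V), \tag{1}$$

with $v$ and $\pi_V$ read from $x$. As in [3], all probabilities are assumed positive.

A directed graph is a *polyforest* if it has no cycle when the directions of its arcs are ignored. A *leaf* is a node that lies on exactly one arc, whether incoming or outgoing.

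### 2.2 Robust Classification

Let $E$ be the observed attribute variables, with value $e$, and let $R$ be the missing ones. The class $c'$ *dominates* the class $c''$ if $p(c'|e,r)>p(c''|e,r)$ for every value $r$ of $R$. Equivalently,

$$\min_r \frac{p(c',e,r)}{p(c'',e,r)}>1. \tag{2}$$

Following [3], CCURD is the problem of deciding (2), and CCUR is the problem of listing the undominated classes.

### 2.3 Measuring Computation

Tables are stored as arrays in lexicographic order. The *size* of a network is the total number of its nodes, arcs, values of variables and table entries. In the linear-time statements, an arithmetic operation, a comparison and an array access each cost one unit. In Section 3, probabilities are rational numbers written in binary.

## 3 Hardness of CUR-based Classification

The inequality in (2) is strict, so a single tie defeats dominance. We arrange for the ties to be exactly the satisfying assignments of a formula.

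**Theorem 1** *CCURD is coNP-complete. This holds even if all variables are Boolean, each node has at most four parents, and all table entries belong to $\{\frac14,\frac12,\frac34\}$.*

**Proof of Theorem 1** A value $r$ with $p(c',e,r)\le p(c'',e,r)$ certifies a negative answer, and (1) checks it in polynomial time. Hence CCURD is in coNP.

Take a 3SAT formula. Let $C$, with values $c'$ and $c''$, and the variables of the formula be parentless nodes with uniform distributions. For each clause add a Boolean node $K$ whose parents are $C$ and the variables of that clause, and put

$$p(K=\mathrm T\,|\,\pi_K)=\begin{cases}1/4&\text{if } C=c'' \text{ and the clause is violated,}\\ 1/2&\text{otherwise.}\end{cases}$$

Each table has at most 32 entries, so the construction is polynomial. Let every clause node be observed to be $\mathrm T$, and let the variables of the formula be missing. By (1),

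$$\frac{p(c',e,r)}{p(c'',e,r)}=2^{\,\text{number of clauses violated by } r}.$$

Thus (2) holds exactly when the formula is unsatisfiable. $\square$

**Corollary 2** *CCUR is NP-hard.*

**Proof of Corollary 2** In the network above, $c''$ is undominated exactly when the formula is satisfiable. $\square$

## 4 S-networks

The definition and the construction in this section are those of [3].

### 4.1 Basic Definitions

**Definition 3** *An* s-network *is a directed acyclic graph of finite-valued variables, some of them marked as* special, *in which every arc ends at a special node. Each special node $V$ carries a nonnegative table $\phi_V(v,\pi_V)$, called its* potential. *The* minimum *of the s-network is the least value of the product of its potentials over all joint values of the nodes.*

### 4.2 From Dominance Tests to S-networks

A CCURD instance $I$ determines an s-network $\mathscr G_I$ as follows.

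- The special nodes are $C$ and its children.
- The other nodes are the remaining missing attribute variables that have a special child.
- The arcs are those of the Bayesian network that lead from a missing attribute variable to a special node.
- Missing attribute variables keep their values, while $C$ and its observed children are regarded as having a single value.

The potential of a special node $V$ is

$$\phi_V:=\frac{p(v|\pi_V)\big|_{C=c',\,E=e}}{p(v|\pi_V)\big|_{C=c'',\,E=e}}. \tag{3}$$

Its free arguments are the missing variables among $V$ and its parents, as Definition 3 requires.

**Theorem 4** *The s-network $\mathscr G_I$ can be built in time linear in the size of the Bayesian network. The class $c'$ dominates $c''$ if and only if the minimum of $\mathscr G_I$ exceeds one.*

## 5 Solving Problems on S-networks

### 5.1 Deleting a Leaf

We first forget which nodes are special. A *weighted network* is a directed acyclic graph of finite-valued variables in which every node $V$ carries two nonnegative tables: a potential $\phi_V(v,\pi_V)$ and a *weight* $\omega_V(v)$. Its *minimum* is the least value of $\prod_V\omega_V\phi_V$. An s-network becomes a weighted network with the same minimum once the absent tables are filled with ones.

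Let $U\to V$ be an arc with a leaf at one end. There is one rule for each end.

**(R1)** If $U$ is a leaf, delete $U$ and set
$$\phi_V(v,\pi):=\min_u\ \omega_U(u)\,\phi_U(u)\,\phi_V(v,u,\pi),$$
where $\pi$ ranges over the joint values of the other parents of $V$.

**(R2)** If $V$ is a leaf, delete $V$ and set
$$\omega_U(u):=\omega_U(u)\cdot\min_v\ \omega_V(v)\,\phi_V(v,u).$$

The arc and the two tables of the deleted node are removed with it.

**Lemma 5** *Consider a weighted network in which every node with a child has at least two values. Apply (R1) or (R2) at an arc $U\to V$, and let $t$ be the number of entries of $\phi_V$ beforehand. The result is a weighted network with the same minimum. The step takes time $O(t)$ and lowers the total number of entries of the potentials by at least $t/2$.*

### 5.2 Solution Algorithm

**Algorithm 1** *Minimization of an s-network whose graph is a polyforest.*

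1. Delete every arc that leaves a node with a single value.
2. Fill all weights, and the potentials of the non-special nodes, with ones.
3. While there is a leaf, delete it by (R1) or (R2).
4. Return $\prod_V\min_v\omega_V(v)\phi_V(v)$, the product being over the remaining nodes.

As an illustration, take the running example of [3]. Its s-network has the arcs

$$A_4\to C,\quad A_4\to A_1,\quad A_5\to A_1,\quad A_2\to A_1,\quad A_2\to A_3,\quad A_6\to A_3.$$

We may delete $C$ by (R2), then $A_4$ and $A_5$ by (R1), then $A_1$ by (R2), $A_6$ by (R1) and $A_3$ by (R2). Only $A_2$ remains for line 4. Any other order of leaf deletions would serve equally well.

We can now state the main result.

**Theorem 6** *For every s-network whose graph is a polyforest, Algorithm 1 returns the minimum in time linear in the size of the s-network.*[^1]

**Corollary 7** *If $\mathscr G_I$ is a polyforest, the CCURD instance $I$ can be decided in time linear in the size of the Bayesian network. With $k$ classes, the corresponding CCUR instance is solved by $k(k-1)$ such tests.*

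[^1]: Counting the values of the variables in the size is only a convenience. Isolated non-special nodes can be discarded. The parents of a special node $V$ that have at least two values have, altogether, no more values than $\phi_V$ has entries, because a sum of integers greater than one is at most their product.

## 6 Some Comments about the Proof

The procedure of [3] removes one special node at a time, together with all but one of the variables of its potential. It must therefore show that such a node exists, find another potential to receive the result, and verify that the structure and the ordering survive. Removing one leaf at a time makes these questions disappear. The only fact about graphs that we need is that a forest with an edge has a leaf.

A shorter route than that of [3] is to pass to the factor graph and use min-product messages [7]. Written out in full, it checks that the factor graph is a forest, chooses roots, defines two kinds of messages, and identifies each message by induction with a minimum over a subtree. A further argument is then needed for linear time. Evaluated directly from its formula, the message of a table with $t$ entries and $d$ arguments takes on the order of $dt$ multiplications. Similarly, the general bound for bucket elimination [6, Theorem 3.2] is the number of nodes times an exponential in the width, which can be quadratic in the size. Lemma 5 replaces the auxiliary graph, the roots, the induction over subtrees and the separate cost analysis.

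The weights, which play the role of Pearl's $\lambda$ functions [1], are there only for speed. Let a Boolean node $W$ have $d$ Boolean non-special parents and $2^d$ Boolean children, with no other arcs. This s-network has size $\Theta(2^d)$. Multiplying the contribution of each child into the full table $\phi_W$ takes time $\Theta(4^d)$, whereas (R2) spends constant time per child.

Line 8 of [3, Algorithm 3] performs that full multiplication for all the children but at most one. So that algorithm, whose linearity is the literal statement of [3, Theorem 12], is not linear on this family if its tables are updated entry by entry. Theorem 6 establishes the bound claimed there, on the same class of inputs, for Algorithm 1.

## 7 Conclusions

Both results of Antonucci and Zaffalon follow from elementary observations. Dominance is hard to test because ties in the posterior odds can encode satisfying assignments. On a polyforest s-network it can be tested in linear time, in the model of Section 2.3, because each leaf can be minimized away at a cost paid for by the table entries that disappear.

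## A Proofs

**Proof of Theorem 4** Expand the numerator and the denominator of (2) by (1). The factor of a node other than $C$ and its children does not involve $C$, so it cancels. What is left is the product of the potentials (3). It depends on $r$ only through the missing variables that are nodes of $\mathscr G_I$, and all other nodes of $\mathscr G_I$ have a single value. Hence the left side of (2) is the minimum of $\mathscr G_I$.

The graph is obtained by scanning the arcs of the Bayesian network. Each potential is the entrywise quotient of two subarrays of one conditional table, and these are extracted in time linear in the size of that table and its list of arguments. $\square$

**Proof of Lemma 5** In (R1), the node $U$ has no parent and $V$ is its only child. So $U$ occurs only in $\omega_U(u)$, $\phi_U(u)$ and $\phi_V(v,u,\pi)$. In (R2), the node $V$ has no child and $U$ is its only parent. So $V$ occurs only in $\omega_V(v)$ and $\phi_V(v,u)$.

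In either case let $X$ be the deleted node, $g$ the product of the tables just listed, and $f$ the product of all the others. Since $f$ is nonnegative and does not depend on $X$,

$$\min_x fg=f\min_x g .$$

The right side is the product of all the tables after the step, and each of them has the arguments required by the new graph. Minimizing over the other variables shows that the minimum is unchanged.

The step needs one pass through $\phi_V$, with a bounded number of operations per entry. For the indexing, view $\phi_V$ as an array with three indices: the arguments before $X$, then $X$, then the arguments after $X$. Its dimensions are read from the list of arguments, which has length at most $1+\log_2 t$. The time is therefore $O(t)$.

Finally, (R1) divides the size of $\phi_V$ by the number of values of $U$, which is at least two, and (R2) deletes $\phi_V$. No potential grows, so at least $t/2$ entries disappear. $\square$

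**Proof of Theorem 6** Line 1 only drops constant arguments, and line 2 only adds factors equal to one. They take linear time and preserve the minimum. Afterwards every node with a child has at least two values, and deleting nodes keeps this true, so Lemma 5 applies throughout line 3.

Deleting arcs or nodes from a polyforest leaves a polyforest. A polyforest with an arc has a leaf, namely an end of a longest undirected path. Hence line 3 stops with no arcs left. The tables of different nodes then share no variable, so line 4 returns the minimum of the final network. By Lemma 5 this is the minimum of the input.

Let $S$ be the total number of entries of the potentials after line 2; it is at most the size of the input. If $t_1,t_2,\dots$ are the values of $t$ in the successive steps, Lemma 5 gives

$$t_1+t_2+\cdots\le 2S,$$

so the steps take time $O(S)$ altogether. To find the leaves, keep the degree of each node. Put a node on a stack when its degree is or becomes one, and skip it if its degree is zero when it is taken off. Each node enters the stack at most once, and one scan of its adjacency list finds its remaining arc. This bookkeeping and line 4 also take linear time. $\square$

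**Proof of Corollary 7** The first claim combines Theorems 4 and 6. The graph of $\mathscr G_I$ does not depend on the two classes being compared, so the test applies to each of the $k(k-1)$ ordered pairs. The answer to CCUR consists of the classes that are dominated in none of these tests. $\square$

## References

[1] J. Pearl, Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference, Morgan Kaufmann, San Mateo, 1988.

[2] G. de Cooman, M. Zaffalon, Updating beliefs with incomplete observations, Artificial Intelligence 159 (2004) 75–125.

[3] A. Antonucci, M. Zaffalon, Fast algorithms for robust classification with Bayesian nets, International Journal of Approximate Reasoning 44 (2007) 200–223. Statements are numbered as in the authors' preprint. An earlier version appeared in the proceedings of ISIPTA '05.

[4] M. Zaffalon, E. Miranda, Conservative inference rule for uncertain reasoning under incompleteness, Journal of Artificial Intelligence Research 34 (2009) 757–821.

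[5] U. Bertelè, F. Brioschi, Nonserial Dynamic Programming, Academic Press, New York, 1972.

[6] R. Dechter, Bucket elimination: a unifying framework for probabilistic inference, in: Proceedings of the Twelfth Conference on Uncertainty in Artificial Intelligence, 1996, pp. 211–219. arXiv:1302.3572.

[7] F. R. Kschischang, B. J. Frey, H.-A. Loeliger, Factor graphs and the sum-product algorithm, IEEE Transactions on Information Theory 47 (2001) 498–519.

[8] J. Breese, D. Koller, Tutorial on Bayesian networks, slide "Polytrees", https://ai.stanford.edu/~koller/BNtut/tsld062.htm.

[9] G. F. Cooper, The computational complexity of probabilistic inference using Bayesian belief networks, Artificial Intelligence 42 (1990) 393–405.

[10] M. R. Garey, D. S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, Freeman, San Francisco, 1979.
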